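# How Far Sample Moments Can Tighten an Empirical Bernstein Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *empirical Bernstein bound* (EBB) turns two sample moments into a confidence bound for a mean. We determine what $k$ moments can achieve, measured against Gaffke's bound, which uses the whole sample. For nonnegative data, bounded or not, the first $k$ sample moments determine Gaffke's p-value to within $O(k(2/\sqrt{27})^k)$ at every sample size, and the base $2/\sqrt{27}$ is exact. Hence $O(\log(1/(\varepsilon\delta)))$ running sums give a valid bound at error level $\delta$ that is always as tight as Gaffke's at level $(1-\varepsilon)\delta$. For data in $[0,1]$ and large $k$, the resulting interval is at most $1+O(k^{-2}\log^3k)$ times as wide as Gaffke's, for all samples and all levels $\delta\le1/4$. No valid interval built from $k$ moments can guarantee a factor below $1+1/(12(k+1)^2)$. In bandit problems with rewards in $[0,1]$, a known horizon and best mean $\mu^*<1$, our bound gives asymptotic regret within a factor $1+\tan^2(\pi/2k)/(1-\mu^*)$ of optimal.

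**Keywords:** Concentration inequality · Empirical Bernstein bound · Sample moments · Gaffke's bound · Gauss quadrature

## 1 Introduction

Many systems that act on data keep only summaries of it. A count, a sum and a sum of squares can be updated one observation at a time, and added across machines in any order. *Empirical Bernstein bounds* (EBBs) [1, 17] convert these three numbers into a finite-sample confidence bound for the mean.

Burgess, Chapman and Scott [4] tightened the EBB of Maurer and Pontil by about a third. They noted that additional sample statistics carry additional information, and asked how far this approach can go. There is now a natural target. Gaffke's bound [10, 14] was recently proved valid [19]. It is asymptotically efficient at fixed, moderately small and exponentially small error levels, and gave the shortest intervals in the comparisons of [18]. However, it is a function of the entire sample.

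In this work we measure the gap between these two kinds of bound as a function of the number $k$ of sample moments retained. We obtain three main results.

1. **At a given error level, the gap closes exponentially fast.** Keeping only $k$ moments costs at most $O(k(2/\sqrt{27})^k)$ in the error level, and this base is exact (Theorem 6). The estimate depends on neither the sample size nor the range of the nonnegative data.
2. **One value of $k$ serves all levels.** For data in $[0,1]$, large $k$ and any $\delta\le1/4$, the relative increase in width is $O(k^{-2}\log^3k)$ on every sample (Theorem 9).
3. **The exponent 2 cannot be improved.** At exponentially small levels, every valid interval that depends only on $k$ moments suffers a relative increase of order $k^{-2}$ under some distribution (Theorem 10).

Sections 2 and 3 cover earlier work and the known results that we use. Section 4 derives the bound and explains how to compute a version of it. Section 5 compares it with full-sample bounds and with all other moment bounds. Section 6 treats bandits, and Section 7 concludes. The longer proofs are in Appendix A.

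## 2 Related Work

The EBBs of [1, 4, 17] combine a known-variance inequality with a confidence bound for the variance. Later constructions attain the Gaussian width asymptotically under each fixed distribution [2, 16]. At exponentially small levels, the best limiting width is given by a minimum relative entropy [7, 18]. Our upper bounds are of a different type, since they hold sample by sample.

The closest earlier work is by Honda and Takemura [13]. They minimise the relative-entropy bandit index over all laws with $k$ given moments, and show that the resulting regret approaches the optimum as $k$ grows. We borrow their idea of taking the worst case over a moment class. To our knowledge, no uniform rate was known for their index, and no result of this kind was known for Gaffke's bound.

Theorem 5 has a discrete precedent: sums of independent indicators that share $k$ moments are exponentially close [6]. Comparing logarithms of characteristic functions is an established route to such results [8]. Our summands have arbitrary signs and sizes, so the Taylor series of the logarithm need not converge at the frequencies that matter. We replace it with an inequality for divided differences, which also gives the exact base.

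## 3 Preliminaries

The sample space $\mathcal X$ is either $[0,1]$ or $[0,\infty)$. For real vectors of equal length, write $x\sim_k\tilde x$ if $\sum_ix_i^j=\sum_i\tilde x_i^j$ for $j=1,\dots,k$. The variables $E_0,E_1,\dots$ are independent standard exponentials, $T_d$ is the Chebyshev polynomial of degree $d$, and $\mathrm i=\sqrt{-1}$.

For $x\in\mathcal X^n$, put $x_0=0$ and $S_x=\sum_{i=0}^nx_iE_i\big/\sum_{i=0}^nE_i$. Gaffke's p-value and lower bound are

$$G_x(m)=\mathbb P(S_x\le m)=\mathbb P\Big(\sum_{i=0}^n(x_i-m)E_i\le0\Big),\qquad L_\delta(x)=\inf\{m:G_x(m)\ge\delta\}.$$

When $\mathcal X=[0,1]$, the upper bound is $U_\delta(x)=1-L_\delta(1-x)$, and the width is $W_\delta=U_\delta-L_\delta$. We use three known lemmas.

**Lemma 1 (Validity [19]; see [18, Theorem 2.1]).** *If $X_1,\dots,X_n$ are independent and nonnegative with common mean $\mu$, then $\mathbb P(L_\delta(X)>\mu)\le\delta$.*

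For a law $P$ on $[0,1]$, define

$$M_P(\nu)=\exp\mathbb E_P\log(X+\nu),\qquad \ell(P,a)=\sup_{\nu>0}\{e^{-a}M_P(\nu)-\nu\}.$$

These quantities are linked to relative entropy by the duality of [12]. For $0<m<1$, with $Q$ ranging over laws on $[0,1]$,

$$\mathcal K(P,m):=\inf\{\mathrm{KL}(P\|Q):\mathbb E_QX\le m\}=\sup_{\nu>0}\log\frac{M_P(\nu)}{m+\nu}.\tag{1}$$

**Lemma 2 (Chernoff Bound [10]).** *If $P_x$ is the empirical law of $x\in[0,1]^n$, then $L_\delta(x)\ge\ell(P_x,\frac1n\log\frac1\delta)$.*

A proof is in Appendix A.1. We call the interval formed from the right-hand side and its reflection the *Chernoff interval*.

**Lemma 3 (Log-Concave Laws [15, Section 5]).** *Let $Z$ have mean zero, variance $\sigma^2$ and a log-concave density $f$. Then its distribution function is log-concave, $\mathbb P(Z\le0)\ge1/e$, $f\le1/\sigma$ everywhere, and $f\ge1/(16\sigma)$ on $[-\sigma/9,\sigma/9]$.*

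Unless they are constant, $S_x$ and all linear combinations of the $E_i$ have log-concave densities.

## 4 Derivation and numerical implementation

We first show that a weighted sum of exponentials is almost determined by a few power sums of its weights. This gives our bound, which we then put in computable form.

### 4.1 Derivation

Define the *$k$-moment EBB* by

$$L^k_\delta(x)=\inf\{L_\delta(\tilde x):\tilde x\in\mathcal X^n,\ \tilde x\sim_kx\}.\tag{2}$$

This is the largest function of $n$ and the first $k$ sample moments that never exceeds Gaffke's bound. It is measurable, because $L_\delta$ is continuous and the power-sum map is proper. On $[0,1]$ we also put $U_\delta^k(x)=1-L^k_\delta(1-x)$, which depends on the same moments.

The rate of convergence comes from the following inequality (proof in Appendix A.1).

**Lemma 4 (Divided Difference Bound).** *Let $(\gamma,\rho)$ be $(1,2/\sqrt{27})$ or $(1/2,1/2)$. For distinct reals $u_1,\dots,u_r$ and $\omega(z)=\prod_l(z-u_l)$,*

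$$\frac1{|\omega(\mathrm i)|}\le\rho^{\,r-1}\,|\omega(\mathrm i)|^\gamma\sum_{l=1}^r\frac1{|\omega'(u_l)|}.$$

Two samples with equal moments must interleave. If the interleaved points are small, Lemma 4 forces the characteristic functions of the weighted sums to be close. If they are large, both characteristic functions are small. This balance gives the next theorem (proof in Appendix A.2).

The *$j$-node Gauss rule* of a sample is the positive measure $\sum_lw_l\delta_{\xi_l}$, with at most $j$ atoms, that reproduces the sample's power sums of orders $0,\dots,2j-1$.

**Theorem 5 (Moment Matching).** *Let $y\in\mathbb R^n$ and $Z=\sum_iy_iE_i$. Then*

$$\sup_u|\mathbb P(Z\le u)-\mathbb P(\tilde Z\le u)|\le4\cdot10^4\,k\rho^k$$

*in each of the following cases:*

*(a) $\rho=2/\sqrt{27}$ and $\tilde Z=\sum_i\tilde y_iE_i$, where $\tilde y\sim_ky$;*

*(b) $\rho=1/2$, $k=2j-1$ and $\tilde Z=\sum_l\xi_l\Gamma_l$, where $(\xi_l,w_l)$ is the $j$-node Gauss rule of $y$ and the $\Gamma_l\sim\mathrm{Gamma}(w_l,1)$ are independent.*

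Let $\eta_k$ be the supremum of $|G_x(m)-G_{\tilde x}(m)|$ over all $n$, all $m$ and all $x\sim_k\tilde x$ in $\mathcal X^n$.

**Theorem 6 (Moment EBB).** *For independent observations in $\mathcal X$ with common mean $\mu$, we have $\mathbb P(L_\delta^k(X)>\mu)\le\delta$. For every sample and every $\delta\in(\eta_k,1)$,*

$$L_{\delta-\eta_k}(x)\le L^k_\delta(x)\le L_\delta(x).\tag{3}$$

*Moreover, for every $k\ge1$,*

$$\frac1{400k}\Big(\frac2{\sqrt{27}}\Big)^k\le\eta_k\le4\cdot10^4\,k\Big(\frac2{\sqrt{27}}\Big)^k.\tag{4}$$

*Proof.* The right inequality of (3) follows from (2), and Lemma 1 then gives validity. If $\tilde x\sim_kx$ and $m=L_\delta(\tilde x)$, then $G_x(m)\ge\delta-\eta_k$. This gives the left inequality.

Translation preserves $\sim_k$. So the upper bound in (4) follows by conditioning on $E_0$ and applying Theorem 5(a) to $y_i=x_i-m$. The lower bound is proved in Appendix A.3. ■

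Thus $O(\log(1/(\varepsilon\delta)))$ moments ensure $L_\delta^k\ge L_{(1-\varepsilon)\delta}$, however large the sample and its outliers.

### 4.2 Numerical Implementation

The optimisation in (2) can be avoided. Take $k=2j-1$ and $\eta=4\cdot10^4k2^{-k}$, and suppose that $\delta>2\eta$.

First, compute the Gauss rule from the power sums, which is an eigenvalue problem of size at most $j$ [11]. Second, form the variable

$$\frac{\sum_l\xi_l\Gamma_l}{E_0+\sum_l\Gamma_l}.$$

Third, return its $(\delta-\eta)$-quantile, which can be found by one-dimensional Fourier inversion and bisection.

Gauss rules commute with translation. By Theorem 5(b), the distribution function of this variable is therefore within $\eta$ of $G_x$. The output lies between $L_{\delta-2\eta}(x)$ and $L_\delta(x)$, so it is valid at level $\delta$.

For example, 20 nodes give $\eta<3\cdot10^{-6}$ for every data set. We have not optimised the constant $4\cdot10^4$, and our guarantees assume exact arithmetic.

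## 5 Comparison to existing bounds

Theorem 6 gives no comparison when $\delta\le\eta_k$. In this section we take $\mathcal X=[0,1]$ and allow arbitrarily small levels. We compare our bound with (i) the Chernoff interval, (ii) Gaffke's interval and (iii) every other interval based on $k$ moments. Throughout, $k\ge2$ and

$$\theta=\theta_k=\tan^2(\pi/2k).$$

First, where [4] fits a parabola to an exponential, we fit a polynomial between two hyperbolas. This yields the following lemma (proof in Appendix A.4).

**Lemma 7 (Geometric Mean Bound).** *If laws $P$ and $\tilde P$ on $[0,1]$ share their first $k$ moments, then $M_{\tilde P}(\nu+\theta)\ge M_P(\nu)+\theta$ for every $\nu>0$.*

**Theorem 8 (Chernoff Comparison).** *For every $x\in[0,1]^n$ and $\delta\in(0,1)$,*

$$L^k_\delta(x)\ge\ell\big(P_x,\tfrac1n\log\tfrac1\delta\big)-\theta_k(1-\delta^{1/n}).$$

*The interval $[L_\delta^k,U_\delta^k]$ is at most $1+2\theta_k$ times as wide as the Chernoff interval.*

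*Proof.* Apply Lemma 2 to each $\tilde x\sim_kx$, with parameter $\nu+\theta$, and then apply Lemma 7. This gives

$$L^k_\delta(x)\ge\delta^{1/n}\big(M_{P_x}(\nu)+\theta\big)-\nu-\theta.\tag{5}$$

The supremum over $\nu$ proves the first claim. The AM–GM inequality gives $\ell(P,a)\le e^{-a}\mathbb E_PX$. Hence the Chernoff interval has width at least $1-\delta^{1/n}$, which proves the second claim. ■

The factor $1+2\theta_k$ is below $1.35$, $1.08$ and $1.02$ for $k=4$, $8$ and $16$, respectively.

Second, almost the same rate holds against Gaffke's narrower interval (proof in Appendix A.5).

**Theorem 9 (Uniform Comparison).** *There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$, $n\ge1$, $0<\delta\le1/4$ and $x\in[0,1]^n$,*

$$U^k_\delta(x)-L^k_\delta(x)\le\Big(1+\frac{C\log^3k}{k^2}\Big)W_\delta(x).$$

Third, no other use of the same moments improves the exponent (proof in Appendix A.6). The competing intervals need not contain Gaffke's, and need not be continuous or monotone.

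**Theorem 10 (Limit of Moment Bounds).** *For every $k\ge2$ and $a\in(0,1]$ there is a law $P$ on $[0,1]$ with the following property. Put $\delta_n=e^{-an}$. Let $I_n$ be intervals that depend measurably on the first $k$ sample moments, and miss the mean with probability at most $2\delta_n$ under every i.i.d. law on $[0,1]$. Then, with probability tending to one under $P$,*

$$\operatorname{width}(I_n)\ge\Big(1+\frac1{12(k+1)^2}\Big)W_{\delta_n}(X).$$

## 6 Application: Multi-Armed Bandits

Consider finitely many arms with i.i.d. rewards in $[0,1]$ and best mean $\mu^*<1$. For a suboptimal arm, let $P$ be the law of one minus its reward, and let $N(T)$ be its number of pulls in $T$ rounds. Any policy with subpolynomial regret on all instances has $\mathbb EN(T)\ge(1-o(1))\log T/\mathcal K(P,1-\mu^*)$ [5].

Our upper confidence bound (UCB) method is given the horizon $T$. It pulls each arm once, and thereafter pulls an arm with the greatest $U^k_\delta$, where $\delta=1/(T\log T)$. It stores $k+1$ numbers per arm.

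**Corollary 11 (Regret).** *For $k\ge2$ and every suboptimal arm,*

$$\limsup_{T\to\infty}\frac{\mathbb EN(T)}{\log T}\le\Big(1+\frac{\tan^2(\pi/2k)}{1-\mu^*}\Big)\frac1{\mathcal K(P,1-\mu^*)}.$$

The proof is in Appendix A.7. This gives an explicit rate for the kind of convergence found in [13].

## 7 Conclusion

A number of sample moments that does not grow with the sample size is enough to reproduce Gaffke's bound to any fixed accuracy. Measured in error level, the cost of keeping $k$ moments is $(2/\sqrt{27})^k$ up to polynomial factors. Measured in width on $[0,1]$, uniformly over levels $\delta\le1/4$, it is $k^{-2}$ up to a factor $O(\log^3k)$. We do not know whether that logarithmic factor can be removed.

## A Proofs

### A.1 Small Proofs

*Proof (Chernoff Bound, Lemma 2).* Let $m>0$ and $Y=\sum_{i\ge1}(x_i-m)E_i$. Integrating out $E_0$ gives

$$G_x(m)=\mathbb E\min(1,e^{-Y/m})\le\mathbb Ee^{-Y/(m+\nu)}=\Big(\frac{m+\nu}{M_{P_x}(\nu)}\Big)^n.$$

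Let $m$ decrease to $L_\delta(x)$ and rearrange. ■

*Proof (Divided Difference Bound, Lemma 4).* Put $\Omega=\sum_l1/|\omega'(u_l)|$, and give $u_l$ probability $1/(\Omega|\omega'(u_l)|)$. Let $\pi_0,\dots,\pi_{r-1}$ be the monic orthogonal polynomials of this law, and let $\pi_r=\omega$. They satisfy a recurrence

$$\pi_{l+1}=(z-b_l)\pi_l-a_l^2\pi_{l-1},$$

with $\pi_{-1}=0$, real $b_l$, and $\|\pi_{r-1}\|_2=a_1\cdots a_{r-1}$. Lagrange interpolation gives $\sum_l\pi_{r-1}(u_l)/\omega'(u_l)=1$. So, by Cauchy–Schwarz, $1\le\Omega\,a_1\cdots a_{r-1}$.

Put $q_l=\pi_{l+1}(\mathrm i)/\pi_l(\mathrm i)$ and $v_l=\operatorname{Im}q_l$. The recurrence gives $v_0=1$ and $v_l=1+a_l^2v_{l-1}/|q_{l-1}|^2$, so $1\le v_l\le|q_l|$. In both cases $\rho^2=\max_{v\ge1}(v-1)/v^{1+2\gamma}$. Therefore

$$a_l^2=\frac{(v_l-1)|q_{l-1}|^2}{v_{l-1}}\le\rho^2\,\frac{v_l}{v_{l-1}}\,|q_l|^{2\gamma}|q_{l-1}|^2.$$

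Multiply over $1\le l<r$, using $v_{r-1}\le|q_{r-1}|^2$ and $\prod_{l=0}^{r-1}q_l=\omega(\mathrm i)$. This gives $a_1\cdots a_{r-1}\le\rho^{r-1}|\omega(\mathrm i)|^{1+\gamma}$. ■

### A.2 A Proof of the Moment Matching Theorem

The claim is trivial if $k\le4$ or $y=0$, so assume otherwise. Put $\gamma=1$ in case (a) and $\gamma=1/2$ in case (b). Define $\kappa$ by $\kappa^\gamma=2/\rho$, so that $\kappa=\sqrt{27}$ or $\kappa=16$.

Let $\Pi$ be the counting measure of $y$. Let $\tilde\Pi$ be the counting measure of $\tilde y$ in case (a), and the Gauss rule in case (b). The characteristic functions of $Z$ and $\tilde Z$ are

$$\phi(t)=\exp\Big(-\int\log(1-\mathrm itu)\,d\Pi(u)\Big),\qquad\tilde\phi=\phi e^{D},\qquad D(t)=\int\log(1-\mathrm itu)\,d(\Pi-\tilde\Pi)(u).$$

Put $b(t)=-\log|\phi(t)\tilde\phi(t)|$, so that

$$tb'(t)=\int\frac{t^2u^2}{1+t^2u^2}\,d(\Pi+\tilde\Pi)\le2b(t).$$

Steps 1–3 show that, for $t>0$,

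$$|\phi(t)|\ge\rho^k\quad\Longrightarrow\quad|\phi(t)D(t)|\le A\rho^k\,tb'(t),\qquad A=2\kappa^2/\rho^3.\tag{6}$$

By rescaling the points, it suffices to treat $t=1$. Call a real number $u$ *small* if $1+u^2\le\kappa^2$, and *large* otherwise.

*Step 1: decomposition.* Let $J(u)=(\Pi-\tilde\Pi)((u,\infty))$ and $d\lambda=uJ(u)\,du$. For smooth $g$ we have $\int g\,d(\Pi-\tilde\Pi)=\int g'J\,du$. Hence $\int J\,du=0$, the measure $\lambda$ annihilates polynomials of degree at most $k-2$, and

$$|D(1)|=\Big|\int\frac{d\lambda(u)}{u+\mathrm i}\Big|.$$

Also, $|J(u)|$ is almost everywhere at most the mass that $\Pi+\tilde\Pi$ places beyond $u$, on the side away from zero. Thus

$$|\lambda|(\text{small points})\le\frac12\int\min(u^2,\kappa^2-1)\,d(\Pi+\tilde\Pi)\le\frac{\kappa^2}2b'(1).\tag{7}$$

Cut the support of $\lambda$ at $0$, at $\pm\sqrt{\kappa^2-1}$, and at the atoms of $\Pi$ and $\tilde\Pi$. On each piece, replace $du$ by a Gauss–Legendre rule of high order. This preserves the annihilation property and (7), and changes the integral for $D(1)$ by an arbitrarily small amount. So we may treat $\lambda$ as finitely supported away from the cuts, with the sign of $uJ(u)$ at each support point.

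If $\lambda\neq0$, it has $k$ support points $u_1<\dots<u_k$ of alternating sign. Otherwise a polynomial of degree at most $k-2$ would match its signs. Put $\omega=\prod_l(z-u_l)$. The divided difference $\sum_l\delta_{u_l}/\omega'(u_l)$ also alternates, and it annihilates the same polynomials. Subtract the largest multiple of it that agrees in sign with $\lambda$ and reverses no sign. This removes a support point.

Repeating this, we write $\lambda$ as a sum of multiples of such divided differences, *without cancellation at any point*. Each divided difference integrates $1/(u+\mathrm i)$ to a number of modulus $1/|\omega(\mathrm i)|$.

*Step 2: counting sample points.* Fix one of these sets of nodes, and let $\psi(u)=\min(\sqrt{1+u^2},\kappa)$. We claim that

$$\prod_l\psi(u_l)^\gamma\le\kappa^{2\gamma}\prod_i\psi(y_i)\le\kappa^{2\gamma}/|\phi(1)|.\tag{8}$$

The second inequality is immediate. For the first, note that $J$ alternates in sign along the positive nodes. It decreases only at sample points $y_i$, by at most one for each.

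Suppose that $u_l>0$, $J(u_l)>0$ and $l<k$. Then $(u_l,u_{l+1})$ contains at least one sample point. In case (a) it contains at least two, counted with multiplicity, because $J$ is integer-valued. These points contribute at least $\psi(u_l)^{2\gamma}$. That covers the factor of $u_l$, and also the factor of $u_{l-1}$ if $u_{l-1}>0$.

It remains to consider the last node, if it is positive. If $J(u_k)<0$, its uncovered factor is at most $\kappa^\gamma$. If $J(u_k)>0$, a sample point lies beyond it, and the shortfall for $u_k$ and its predecessor is at most $\kappa^{2\gamma-1}\le\kappa^\gamma$. The negative nodes are handled by reflection, using the negative sample points. This proves (8).

*Step 3: removing large nodes.* Suppose that $r$ of the nodes are small. If $r=0$, then (8) gives $(2/\rho)^{k-2}\le\rho^{-k}$, which is false for $k\ge5$. So $r\ge1$.

Factor $\omega=\omega_0\omega_1$ over the small and large nodes, respectively. At a small node $u$ we have $|\omega_1(u)|\le2^{k-r}|\omega_1(\mathrm i)|$. Applying Lemma 4 to $\omega_0$ therefore gives

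$$\frac1{|\omega(\mathrm i)|}\le\rho^{r-1}2^{k-r}|\omega_0(\mathrm i)|^\gamma\sum_{u_l\text{ small}}\frac1{|\omega'(u_l)|}=\rho^{k-1}\prod_l\psi(u_l)^\gamma\sum_{u_l\text{ small}}\frac1{|\omega'(u_l)|}.$$

Insert (8), sum over the decomposition, and use (7). Since $\kappa^{2\gamma+2}/(2\rho)=A$, this proves (6).

*Step 4: high frequencies.* Both measures give mass at least one to their extreme atoms. For a Gauss rule, the weight of an extreme node is the sum over the sample of its squared Lagrange polynomial. That polynomial is at least one at the corresponding extreme sample point.

Put $v(u)=t^2u^2/(1+t^2u^2)$ and $\beta=\int v\,d\Pi=-t\frac d{dt}\log|\phi|$. Then $v\le\beta$ on the support of $\Pi$. If $\beta<1$, convexity gives

$$-\log|\phi|^2=\int-\log(1-v)\,d\Pi\le-\log(1-\beta).$$

So $\beta\ge1-|\phi|^2$ in all cases. Changing variable to $|\phi|$ yields

$$\int_t^\infty|\phi(t')|\,\frac{dt'}{t'}\le\operatorname{artanh}|\phi(t)|.$$

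The same holds for $\tilde\phi$.

*Step 5: inversion.* Let $t_0$ be the first $t>0$ at which $|D(t)|=1$ or $|\phi(t)|=\rho^k$. Put $B=2k\log(1/\rho)+1$, so that $b(t_0)\le B$, and put $\epsilon=AB\rho^k$. We show that the distance is at most $6\epsilon$, and may assume $\epsilon<1/6$.

On $[0,t_0]$, (6) gives $|\phi-\tilde\phi|\le(e-1)A\rho^ktb'(t)$. At $t_0$, either stopping condition gives $|\phi|\le2\epsilon$, and hence $|\tilde\phi|\le2e\epsilon$. By Fourier inversion, the distance between the distribution functions is at most

$$\frac1\pi\int_0^\infty|\phi-\tilde\phi|\,\frac{dt}t\le\frac{(e-1)\epsilon+\operatorname{artanh}(2\epsilon)+\operatorname{artanh}(2e\epsilon)}\pi\le6\epsilon.$$

Here we used $\operatorname{artanh}u\le2u$ on $[0,0.95]$. In case (a), $A\le948$ and $B\le2.2k$. In case (b), $A=4096$ and $B\le1.6k$. In both cases $6AB\le4\cdot10^4k$. ■

### A.3 Exactness of the Base

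We prove the lower bound in (4). Put $d=k+1$ and $\rho=2/\sqrt{27}$. Let $y^\pm\in[-1,1]^d$ list the roots of $T_d\mp1$ with multiplicity. These polynomials differ only in their constant terms, so $y^+\sim_ky^-$ by Newton's identities.

With $z=1/(\mathrm it)$, the characteristic function of $\sum_iy_i^\pm E_i$ is $2^{d-1}z^d/(T_d(z)\mp1)$. The two functions differ by $(2z)^d/(T_d(z)^2-1)$. At $t=\sqrt3$ we have $z=(w+1/w)/2$ with $|w|=\sqrt3$, so

$$|T_d(z)^2-1|=\tfrac14|w^d-w^{-d}|^2\le3^d.$$

The difference therefore has modulus at least $\rho^d$.

Let $F^\pm$ be the distribution function of $\sum_iy_i^\pm E_i-E_0$. The extra term halves the modulus at $t=\sqrt3$, so integration by parts gives $\sqrt3\int|F^+-F^-|\ge\rho^d/2$. Both variables exceed $u$ in modulus with probability at most $2^{d+1}e^{-u/2}$. Hence the region $|u|>10d$ contributes at most $8(2e^{-5})^d\le\rho^d/100$ to the integral. It follows that some $u$ satisfies

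$$|F^+(u)-F^-(u)|\ge\frac{\rho^d}{72d}>\frac{\rho^k}{400k}.$$

Let $x^\pm$ consist of the points $(1+y_i^\pm)/2$ and $r$ copies of $(1-u/r)/2$. For large $r$ these samples lie in $[0,1]$, and $x^+\sim_kx^-$. By the law of large numbers, $G_{x^\pm}(1/2)\to F^\pm(u)$ as $r\to\infty$. ■

### A.4 A Proof of the Geometric Mean Bound

**Lemma 12 (Polynomial Fitting).** *For each $\nu>0$ there is a polynomial $p_\nu$ of degree at most $k-2$ such that*

$$\frac1{x+\nu+\theta}\le p_\nu(x)\le\frac1{x+\nu}\qquad(0\le x\le1).$$

*Proof.* Substitute $x+\theta=(1+\theta)\sin^2\alpha$. Then $f(x)=\sin^2k\alpha$ is a polynomial of degree $k$ in $x$, with $0\le f\le1$ on $[0,1]$. The point $x=0$ corresponds to $\alpha=\pi/2k$, so $f(0)=1$ and $f'(0)=0$. One root of $f$ is $-\theta$, and the others, $z_1,\dots,z_{k-1}$, are positive.

Put $r(x)=\theta f(x)/(x+\theta)$. Then $r(0)=1$ and

$$r(-\nu)=\prod_l(1+\nu/z_l)\ge1-\nu r'(0)=1+\nu/\theta.$$

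On $[0,1]$ it follows that

$$0\le\frac{r(x)}{r(-\nu)}\le\frac{\theta^2}{(x+\theta)(\nu+\theta)}\le\frac\theta{x+\nu+\theta}.$$

Take $p_\nu(x)=(1-r(x)/r(-\nu))/(x+\nu)$. ■

*Proof (Lemma 7).* Put $s=M_P(\nu)$ and $Y=X+\nu-s$, so that $\mathbb E_P\log(1+Y/s)=0$. We use the identity

$$s\log(1+Y/s)=Y-\int_0^1\frac{Y^2}{Y+s/u}\,du.$$

Here $Y+s/u=X+\nu_u$ for a constant $\nu_u\ge\nu$. The polynomial $Y^2p_{\nu_u}(X)$ has degree at most $k$, so

$$\mathbb E_{\tilde P}\frac{Y^2}{Y+(s+\theta)/u}\le\mathbb E_{\tilde P}\,Y^2p_{\nu_u}(X)=\mathbb E_P\,Y^2p_{\nu_u}(X)\le\mathbb E_P\frac{Y^2}{Y+s/u}.$$

Integr over $u$, and use the identity with both $s$ and $s+\theta$. Since the means agree, $\mathbb E_{\tilde P}\log(1+Y/(s+\theta))\ge0$. This is the claim. ■

### A.5 A Proof of the Uniform Comparison

Here $k$ is large, and $c,C$ are positive absolute constants that may change from line to line. Fix $x\sim_k\tilde x$ in $[0,1]^n$, and write

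$$h=\log(1/\delta),\quad m=L_\delta(x),\quad\tilde m=L_\delta(\tilde x),\quad W=W_\delta(x),\quad N=n+1.$$

By reflection, it suffices to show that $m-\tilde m\le CWk^{-2}\log^3k$. We may assume $x\ne0$ and $n>k$, since otherwise $\tilde x$ is a permutation of $x$. Sums and products run over $0\le i\le n$, and $\bar x$ is the ordinary sample mean.

*Step 1: the case $h\le k/2$.* By (4), $\eta_k/\delta\le k^{-2}$. Since $G_x$ is log-concave, $L_{e^{-h}}(x)$ is convex in $h$. Also $U_\delta\ge L_{1/2}$, because $1-S_{1-x}\ge S_x$. So (3) gives

$$m-\tilde m\le\frac{-\log(1-k^{-2})}{h-\log2}\,(L_{1/2}(x)-m)\le\frac{CW}{k^2}.$$

From now on assume $h>k/2$.

*Step 2: tilting.* For $\nu>0$ put

$$s=m+\nu,\quad y_i=x_i-m,\quad v_i=\frac{y_i}{x_i+\nu},\quad V=\sum v_iE_i,\quad H=\sum\log\frac{x_i+\nu}s.$$

If $V$ has density $f$, exponential tilting shows that $\sum y_iE_i/s$ has density $e^{-H}e^uf(u)$. Also, $\sum y_iE_i$ is the product of $S_x-m$ and an independent $\mathrm{Gamma}(N,1)$ variable, whose reciprocal has mean $1/n$. Hence

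$$G_x(m)=e^{-H}Q,\qquad(\log G_x)'(m)=\frac{nf(0)}{sQ},\qquad Q=\mathbb E[e^V;V\le0].\tag{9}$$

Tildes will mark the same quantities for $\tilde x$, with the same $m$ and $\nu$.

Lemma 3 gives $m<\mathbb ES_x$, so $\sum y_i>0$. Thus $\sum v_i$ is positive for large $\nu$. It tends to $-\infty$ as $\nu\to0$, since $v_0=-m/\nu$. Fix $\nu$ with $\sum v_i=0$, and put $\sigma^2=\sum v_i^2$. Then

$$H=\sum\big(-\log(1-v_i)-v_i\big)\ge\tfrac14\sum\min(v_i^2,|v_i|),$$

so $\sigma\le1+4H$. Lemma 3 gives $c/(1+\sigma)\le Q\le\min(1,1/\sigma)$. Since $G_x(m)=e^{-h}$, we obtain

$$h/2\le h-\log(Ch)\le H\le h.\tag{10}$$

We need three consequences. First, AM–GM gives $m+\nu\le e^{-H/N}(\bar x+\nu)$, so $m\le e^{-h/2N}\bar x$. The same inequality for $1-x$ gives $U_\delta(x)\ge\bar x$ and

$$NW\ge N(1-e^{-h/2N})\ge c\min(N,h)\ge ck.\tag{11}$$

Second, $sH\le\sum y_i\le NW$, and also $\sum y_i=\sum v_i^2(x_i+\nu)\le\sigma^2(1+s)$. Third, the positive numbers $1-v_i$ sum to $N$, so

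$$s/\nu=1-v_0\le\min(N,1+\sigma)\le CNW.$$

With $\epsilon=s/(NW)$ and $s_1=\min(s,1)$, these facts give

$$\epsilon\le2/h,\qquad\epsilon\le C\nu,\qquad\epsilon\le Cs_1/k,\qquad\sigma^2\ge ks_1/8.\tag{12}$$

*Step 3: a first comparison.* Apply the first identity in (9) to $\tilde x$ at the point $\tilde m$, with parameter $\nu+\theta$, and bound its factor $Q$ by one. Then apply Lemma 7 to the empirical laws of the two samples with their zeros adjoined. The result is

$$\tilde m+\nu+\theta\ge e^{-h/N}(se^{H/N}+\theta).$$

By (10) and (11),

$$m-\tilde m\le\frac{s(h-H)}N+\theta(1-e^{-h/N})\le C(\epsilon\log h+k^{-2})W.$$

This proves the theorem if $h\ge k^2$, or if $\epsilon\le C_1k^{-2}\log^2k$ for a fixed constant $C_1$. Choose $C_1$ large. In the remaining case, (12) gives

$$\nu\ge\frac{2500\log^2k}{k^2},\qquad s_1\ge\frac{\log^2k}k,\qquad1\le\sigma\le5k^2.\tag{13}$$

*Step 4: comparing the tilted laws.* Let $R(z)=\prod(x_i-z)/(\tilde x_i-z)$ and $r(u)=T_{k-1}(1-2u)$. For $z\notin[0,1]$, the function

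$$u\mapsto\frac1{z-u}\Big(1-\frac{(u-m)^2r(u)}{(z-m)^2r(z)}\Big)$$

is a polynomial of degree $k$, so it has equal sums over the two samples. Since $|r|\le1$ on $[0,1]$,

$$\Big|\frac{R'(z)}{R(z)}\Big|\le\frac{2\sum y_i^2}{|z-m|^2\,|r(z)|\operatorname{dist}(z,[0,1])}.\tag{14}$$

Put $t_1=ks_1/(40\log k)$, so that $(\log k)/40\le t_1\le k$. Consider the path $z(t)=m-s/(1-\mathrm it)$ for $0\le t\le t_1$. For $u\in[0,1]$,

$$1-\mathrm it\,\frac{u-m}{u+\nu}=(1-\mathrm it)\,\frac{u-z(t)}{u+\nu}.$$

This shows that $\operatorname{dist}(z(t),[0,1])\ge\nu/\sqrt{1+t^2}$. It also shows that the characteristic functions of $V$ and $\tilde V$ satisfy $\tilde\phi(t)/\phi(t)=R(z(t))/R(-\nu)$. Note that $R(-\nu)=e^{H-\tilde H}$.

Define $g\ge0$ by $\cosh g=|z|+|1-z|$, so that $|r(z)|\ge\sinh((k-1)g)$. We bound $g$ along the path.

- For $t\le1$, we have $\operatorname{Re}z\le|\operatorname{Im}z|$ and $|z|\ge\nu/\sqrt2$. So $\cosh g-1\ge|z|-\operatorname{Re}z\ge\nu/5$.
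- For $1\le t\le t_1$, we have $\sinh g\ge2|\operatorname{Im}z|\ge s/t_1\ge40(\log k)/k$.

In both ranges $g\ge30(\log k)/k$, and hence $|r(z)|\ge k^{20}$.

By (13), $\sum y_i^2/(s\nu)\le\sigma^2(1+1/\nu)^2\le Ck^8$. Integrate (14) over $(-\infty,-\nu]$, where $|r|$ is smallest at $-\nu$. This gives $|H-\tilde H|\le k^{-10}$.

Since $|z'(t)|=|z-m|^2/s$, (14) also gives $|\frac d{dt}\log R(z(t))|\le k^{-10}$. Thus $|\phi(t)-\tilde\phi(t)|\le2tk^{-10}$ on $[0,t_1]$. Esseen's smoothing inequality [9, XVI.3] now gives

$$\sup_u|\mathbb P(V\le u)-\mathbb P(\tilde V\le u)|\le\frac2\pi\int_0^{t_1}|\phi-\tilde\phi|\,\frac{dt}t+\frac{24\sup f}{\pi t_1}\le\frac C{\sigma t_1}.\tag{15}$$

*Step 5: returning to quantiles.* The function $e^u\mathbf 1_{u\le0}$ has total variation 2, and $Q\ge c/\sigma$. So (15) gives $\tilde Q\le(1+C/t_1)Q$. By (9), $G_{\tilde x}(m)\le(1+C/t_1)\delta$.

By (15) and Lemma 3, $\tilde V$ gives probability at least $c$ to each of $[-\sigma/9,0]$ and $[0,\sigma/9]$. Log-concavity then forces $\tilde f(0)\ge c/\sigma$. Since $\tilde Q\le C/\sigma$, (9) gives $(\log G_{\tilde x})'(m)\ge cN/s$. Finally, concavity of $\log G_{\tilde x}$ and (12) yield

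$$m-\tilde m\le\frac{Cs}{Nt_1}=\frac{C\epsilon W}{t_1}\le\frac{CW\log k}{k^2}.\qquad■$$

### A.6 A Proof of the Limit of Moment Bounds

*Step 1: two laws with equal moments.* Put $d=k+1$ and $w=a/(2d^2)$. Let $u_1,\dots,u_d$ be the roots of $T_d(1-2u)+1$, and let $\tilde u_1,\dots,\tilde u_d$ be those of $T_d(1-2u)-1$. Define

$$P=(1-dw)\,\mathrm{Unif}[1-w,1]+w\sum_l\delta_{u_l},$$

and define $\tilde P$ likewise from the $\tilde u_l$. As in Appendix A.3, the first $k$ moments agree.

Logarithmic differentiation at zero gives $\sum_l1/u_l=d^2$, so $\mathbb E_P(1/X)\le1+a/2$. The function $\Lambda(\nu)=e^{-a}M_P(\nu)-\nu$ is concave, and

$$\Lambda'(0)\le e^{-a}(1+a/2)-1\le-0.39a.$$

Hence

$$\ell(P,a)=\Lambda(0)\ge\frac{e^{-a}}{1+a/2}\ge\max(0.245,\,1-3a/2).$$

From the two polynomials we also obtain

$$\frac{M_{\tilde P}(\nu)}{M_P(\nu)}=\Big(\frac{T_d(1+2\nu)-1}{T_d(1+2\nu)+1}\Big)^w=\tanh^{2w}\!\big(d\operatorname{arsinh}\sqrt\nu\big)\le1.$$

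For $\nu\ge1/(3d^2)$, the slope bound gives $e^{-a}M_{\tilde P}(\nu)-\nu\le\Lambda(0)-0.13a/d^2$. For smaller $\nu$ the displayed ratio is at most $e^{-1.3w}$, so

$$e^{-a}M_{\tilde P}(\nu)-\nu\le e^{-1.3w}\Lambda(0)\le\Lambda(0)-0.15a/d^2.$$

Therefore

$$\ell(\tilde P,a)\le\ell(P,a)-0.13a/d^2.\tag{16}$$

*Step 2: change of measure.* This step is the standard argument behind the lower bounds of [7, 18]. Fix $m\in(\ell(\tilde P,a),1)$. By (1), $\mathcal K(\tilde P,m_0)\le a$ for some $m_0<m$. Mix a near-minimiser with a little of $\tilde P$. This gives a law $Q$ with mean below $m$ and $\mathrm{KL}(\tilde P\|Q)<a_0$ for some $a_0<a$.

Let $A_n$ be the event that the lower end of $I_n$ is at least $m$. Validity gives $Q^n(A_n)\le2e^{-an}$. By the law of large numbers,

$$\tilde P^n(A_n)\le e^{a_0n}Q^n(A_n)+\tilde P^n\Big(\sum_i\log\frac{d\tilde P}{dQ}(X_i)>a_0n\Big)\longrightarrow0.$$

*Step 3: transfer to $P$.* We use the multivariate form of Prokhorov's theorem (see [3]). For i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some partial sum has an absolutely continuous component.

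This applies to $(X,\dots,X^k)$ under both laws. Each law has a uniform component, and the Jacobian of the power-sum map in $k$ variables is a nonzero multiple of a Vandermonde determinant.

The two centrings are equal, and the two limiting Gaussian laws are mutually absolutely continuous. Since $A_n$ depends only on the power sums, $\tilde P^n(A_n)\to0$ implies $P^n(A_n)\to0$.

*Step 4: widths.* Let $\bar u=1-\ell(P^-,a)$, where $P^-$ is the reflection of $P$ about $1/2$. Step 2, applied to $P^-$, shows that the upper end of $I_n$ is at least $\bar u-o_P(1)$. Put $W_\infty=\bar u-\ell(P,a)$, so that $W_\infty\le3a/2$. By (16),

$$\operatorname{width}(I_n)\ge W_\infty+0.13a/d^2-o_P(1).$$

Lemma 2 and the law of large numbers at each fixed $\nu$ give $W_{\delta_n}(X)\le W_\infty+o_P(1)$. The theorem follows because $0.13/1.5>1/12$. ■

### A.7 A Proof of the Regret Bound

Work with losses, so that the method pulls an arm with the least $L_\delta^k$. By (1), we can fix $m>1-\mu^*$, $\nu>0$ and $\kappa$ with

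$$0<\kappa<\log\frac{M_P(\nu)}{m+\nu}.$$

Lemma 3 gives $L^k_\delta\le\bar x$ for $\delta\le1/e$. By Theorem 6 and Hoeffding's inequality, the probability that the index of a given best arm ever exceeds $m$ is at most

$$\sum_n\min\{\delta,\,e^{-2n(m-1+\mu^*)^2}\}=O(1/T).$$

Outside that event, the suboptimal arm is pulled after $n\ge1$ observations only if its own index is at most $m$.

By Hoeffding's inequality, its empirical law satisfies $M_{P_x}(\nu)\ge(m+\nu)e^\kappa$ for all but $O(1)$ values of $n$ in expectation. When this holds and its index is at most $m$, (5) and weighted AM–GM give

$$\delta^{-1/n}\ge\frac{(m+\nu)e^\kappa+\theta}{m+\nu+\theta}\ge\exp\Big(\frac{\kappa m}{m+\theta}\Big).$$

Hence $\mathbb EN(T)\le(1+\theta/m)\log(1/\delta)/\kappa+O(1)$. Divide by $\log T$ and let $T\to\infty$. Then let $m$ decrease to $1-\mu^*$, and optimise $\kappa$ and $\nu$ using (1). ■
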